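# Changes in Highly Dependent Data Can Be Located by a Bounded List Exactly When the Test Class Is Online Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence consists of an unknown number of stationary segments, with arbitrary dependence within and between them. Changes are measured by a class $\mathcal F$ of bounded test functions. We seek a list of candidates whose length depends neither on the sample size nor on the distributions. With prescribed probability, it must locate any given change of prescribed size between segments of linear length, to within the window length from which $\mathcal F$ reveals that change. We prove that such lists exist if and only if $\mathcal F$ has finite sequential fat-shattering dimension at every scale. For binary classes this means finite Littlestone dimension. Bounded kernels qualify. The Kolmogorov–Smirnov class, of VC dimension one, needs lists of linear length in the worst case. For binary classes and independent segments, a reduction to online learning gives lists of length nearly linear in the Littlestone dimension. In Hilbert space, dependence between segments increases the necessary length exponentially.

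## 1 Introduction

Suppose that a sequence $\mathbf x=X_1,\dots,X_n$ is divided at unknown places into segments, each generated by its own stationary process. No independence or mixing is assumed. In this generality one cannot even decide consistently whether two samples have the same distribution [24]. Khaleghi and Ryabko [16] therefore proposed to return a *sorted list* of candidate change points, without estimating their number. For ergodic segments of linear length, the leading entries of their list are eventually within $o(n)$ of the true change points. We determine when a list can carry a guarantee that holds at every sample size and for all stationary processes.

**Motivation.** Ergodic averages can converge arbitrarily slowly, and so finite-sample guarantees have been regarded as unavailable in this setting [18, 25]. There are, however, two separate obstacles. A change may take long to show even to an observer who knows which feature of the data to watch. In addition, the statistician does not know which feature to watch. We accept the first obstacle and ask for the price of the second.

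The usual way to handle an unknown feature is uniform convergence over a class $\mathcal F$ of test functions. Indeed, [16] closes by suggesting the ergodic theorem of Adams and Nobel [1] for VC classes as a tool for change point analysis. It turns out that for finite samples the VC dimension is not the relevant quantity.

**Related Work.** For stationary ergodic segments, consistent estimators are known for one change [26], for a known number of changes [18], and for a known number of distinct distributions [17]. These results are asymptotic. Errors bounded in probability are obtained in [6] under polynomial decay of correlations. Finite-sample theory exists for independent observations, with kernels [11] and with the Kolmogorov–Smirnov distance [20], and for exchangeable segments [13].

The Littlestone dimension and its real-valued version characterize online learning [19, 5, 23]. They also characterize learning from general, possibly nonstationary, processes [9]. Online learners have been used for sequential change detection [21]. We know of no earlier characterization of change point localization by these dimensions.

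Our proofs use several existing ideas. That averages fluctuate at only a few scales is familiar from ergodic theory [15, 4] and from selective prediction [22]. The comparison with dyadic martingales follows [15] in spirit. Our use of Ramsey's theorem is modelled on the lower bound for private learning in [2].

**Results.** The *resolution* of a change is the window length from which the averages of test functions on its two sides differ by at least a given $\delta$. We consider changes whose adjacent segments have length at least $\lambda n$.

- If $\mathcal F$ is online learnable, a list of bounded length locates such a change to within its resolution with probability $1-\alpha$. The length depends only on $\mathcal F,\lambda,\delta,\alpha$. Stationarity of the two segments is the only probabilistic assumption.
- Otherwise, every method needs a list of length $\Omega(n)$ in the worst case. This holds even for a single change between independent Markov chains that some $f\in\mathcal F$ tells apart from one observation.
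- For independent segments, any online learner yields a list estimator. For binary classes, under a measurability condition, its length is nearly linear in the Littlestone dimension. Linear dependence cannot be avoided in general.
- For segments in the Hilbert ball separated by margin $\delta$, the optimal length is $\Theta(\delta^{-2})$ if they are independent, and at least exponential in $1/\delta$ if they may be dependent.

**Organization.** Sections 2 and 3 fix the notation and the problem. Section 4 states the algorithms and theorems, and Section 5 proves them. Section 6 applies the characterization to standard distances. Section 7 lists open questions.

## 2 Notation and definitions

Let $\mathcal X$ be a standard Borel space and $\mathcal F$ a nonempty class of measurable functions $\mathcal X\to[0,1]$. To make suprema measurable, we assume that $\mathcal F$ has a countable subclass that is dense for pointwise convergence. Intervals of indices consist of integers, and $X_{a..b}$ stands for $X_a,\dots,X_b$. Stationary processes are extended to all integer times when needed. For a stationary law $\rho$ we write $\rho(f):=\mathbb E_\rho f(Y_1)$.

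Let $\nu(I,f):=|I|^{-1}\sum_{t\in I}f(X_t)$. The *contrast* between two adjacent windows of length $s$ is
$$\Delta(t,s):=\sup_{f\in\mathcal F}\big|\nu((t-s,t],f)-\nu((t,t+s],f)\big|.$$

A function *separates* two sets *by* $\gamma$ if, for some $c$, it is at most $c$ on one of them and at least $c+\gamma$ on the other. A *$\gamma$-ladder* is a sequence $y_1,\dots,y_M\in\mathcal X$ such that, for each $a<M$, some $f\in\mathcal F$ separates $\{y_1,\dots,y_a\}$ from $\{y_{a+1},\dots,y_M\}$ by $\gamma$.

A *$\gamma$-tree* is a complete binary tree with points of $\mathcal X$ at the leaves and functions from $\mathcal F$ at the inner nodes. The function at each node must separate the leaves below its two children by $\gamma$. Let $\mathrm{sfat}^*_\gamma$ be the supremum of the depths of $\gamma$-trees. Exchanging the roles of points and functions defines the *sequential fat-shattering dimension* $\mathrm{sfat}_\gamma$.

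For a $\{0,1\}$-valued class and $\gamma\le1$, $\mathrm{sfat}_\gamma$ is the Littlestone dimension. A class is *online learnable*, meaning that it admits sublinear regret under the absolute loss, if and only if $\mathrm{sfat}_\gamma<\infty$ for all $\gamma>0$ [23].

## 3 Problem Formulation

The sample $\mathbf x=X_{1..n}$ is a concatenation of segments, each distributed as a stretch of a stationary process. Their joint law is arbitrary. A *change point* $\pi$ is the last index of a segment other than the final one. Change points are nonrandom. Their number, their positions and the laws are unknown and may depend on $n$.

A change point is *$\lambda$-spaced* if both adjacent segments have at least $\lambda n$ terms. We denote the laws of these segments by $\rho$ and $\rho'$. An *estimator* maps $\mathbf x$, possibly at random, to a list $\hat\pi_1,\hat\pi_2,\dots$ of indices.

Fix $\lambda\in(0,1/2]$ and $\delta\in(0,1]$, and let $\lambda n\ge3$. Let $s_*$ be the largest power of two not exceeding $\lambda n/3$. The set of *scales* is $\mathcal S:=\{1,2,4,\dots,s_*\}$.

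**Definition 1** (resolution). *For $t\in[3s_*,n-3s_*]$ let*
$$r(t):=\min\{s\in\mathcal S:\ \Delta(t,s')\ge\delta\text{ for all }s'\in\mathcal S\text{ with }s'\ge s\},\qquad\min\varnothing:=\infty .$$

**Definition 2** (locatable class). *The class $\mathcal F$ is locatable if for all $\lambda,\delta$ and $\alpha\in(0,1)$ there are a number $L$ and an estimator such that, for every $n\ge3/\lambda$, every law of the sample and every $\lambda$-spaced change point $\pi$,*
$$\mathbb P\Big(r(\pi)<\infty\ \text{ and }\ \min_{i\le L}|\hat\pi_i-\pi|\ge r(\pi)\Big)\le\alpha. \tag{1}$$

There are at most $1/\lambda$ such change points, so replacing $\alpha$ by $\alpha\lambda$ covers all of them at once.

A change is *$\gamma$-separated* if the observations of its two segments lie almost surely in two sets that some $f\in\mathcal F$ separates by $\gamma$. In that case $r(\pi)=1$ for $\delta\le\gamma$, and (1) asks for $\pi$ itself to be listed.

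A *simple instance* has $n\ge9$ and exactly two segments. They are independent, have length at least $n/3$, and are generated by stationary, irreducible, aperiodic, finite-state Markov chains.

## 4 Theoretical Results

The main result is the following characterization.

**Theorem 1.** *The following are equivalent.*

1. *$\mathcal F$ is locatable.*
2. *For every $\gamma>0$ there are an estimator and lengths $L_n=o(n)$ such that, for all large $n$ and every simple instance with a $\gamma$-separated change, $\pi$ is among the first $L_n$ entries with probability at least $1/2$.*
3. *$\mathrm{sfat}_\gamma<\infty$ for every $\gamma>0$.*

Thus the slightest advantage over guessing on simple instances already implies bounded lists under arbitrary dependence.

### 4.1 Arbitrary dependence

Call a scale $s\in\mathcal S$ *rough at $t$* if $\Delta(u,s)\ge\delta$ for some $u$ with $s\le|u-t|<2s$. Both windows involved then lie on the same side of $t$, inside $(t-3s,t]$ or $(t,t+3s]$. Let $J(t)$ be the number of scales that are rough at $t$. The algorithm gives priority to candidates with few rough scales.

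---

**Algorithm 1** Listing by roughness

**input:** $\mathbf x,\lambda,\delta$

1. Compute $r(t)$ and $J(t)$ for all $t\in[3s_*,n-3s_*]$.
2. For $j=0,1,\dots,|\mathcal S|$:
   - Set $P_j\leftarrow\varnothing$.
   - Go through all $t$ with $r(t)<\infty$ and $J(t)\le j$, in nondecreasing order of $r(t)$. Add $t$ to $P_j$ unless $P_j$ already has a point at distance less than $r(t)$ from $t$.

**return:** the elements of $P_0$, then those of $P_1$, and so on.

---

**Theorem 2.** *Let $D:=\max\{1,\mathrm{sfat}^*_{\delta/9}\}$ be finite. Then Algorithm 1 satisfies (1) for every $\alpha\in(0,1)$ with*
$$L=\lambda^{-1}(8/\alpha)^{\beta},\qquad \beta=O\big(D\delta^{-2}\log^2(2D/\delta)\big),$$
*where the implied constant is absolute.*

The resolution is controlled by a single function, which the algorithm need not know. For a fixed $f$ put $e_\rho(s):=\mathbb E_\rho|\nu((0,s],f)-\rho(f)|$.

**Corollary 1.** *In the setting of Theorem 2, let $\pi$ be $\lambda$-spaced, and let $|\rho(f)-\rho'(f)|\ge\delta+2\eta$ for some $f\in\mathcal F$ and $\eta>0$. Then for every $s\in\mathcal S$,*
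$$\mathbb P\Big(\min_{i\le L}|\hat\pi_i-\pi|\ge s\Big)\le\alpha+\frac{e_\rho(s)+e_{\rho'}(s)}{\eta}.$$

The right side does not involve $n$. For ergodic laws its last term tends to zero as $s$ grows.

**Remark 1** (computation and inputs). Algorithm 1 needs $O(n\log n)$ evaluations of $\Delta$ and $O(n\operatorname{polylog}n)$ further operations. Its inputs can be removed. Take the lists for $\lambda=2^{-a}$ and $\delta=2^{-b}$, $a,b\ge1$, and merge them, giving the $i$-th entry the key $i2^{a+b}$. At most $x$ entries have key at most $x$, so $L$ grows by a factor of at most $1/(\lambda\delta)$.

The reason the algorithm works is as follows. Every retained candidate creates a rough scale at every other nearby one, namely the scale of their distance. A large set of integers cannot have only a few distance scales as seen from each of its points. Hence few candidates with small $J$ are retained. On the other hand, a true change point has a stationary process on each side. If $\mathcal F$ is online learnable, such a process is rough at a bounded number of scales with high probability, however slowly its averages converge.

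### 4.2 Lower bounds

**Theorem 3.** *Fix $n\ge9$, a length $L$ and an estimator.*

*(a) Suppose that there are arbitrarily long $\gamma$-ladders. For every integer $w\ge0$ and every $\eta>0$, there is a simple instance with a $\gamma$-separated change for which*
$$\mathbb P\Big(\min_{i\le L}|\hat\pi_i-\pi|\le w\Big)\le\frac{4L(2w+1)}n+\eta .$$

*(b) Let $v$ be even, $4\le v\le n$. Suppose that every bipartition of some $v$ points is separated by $\gamma$ by a function in $\mathcal F$. Then there is a simple instance with a $\gamma$-separated change for which $\pi$ is among the first $L$ entries with probability at most $1/4+64L/v$.*

The laws in these instances depend on $n$, so there is no conflict with asymptotic consistency for fixed laws. Part (b) shows that a list is needed even when the number of changes is known to be one.

### 4.3 Independent segments

Fix a window length $m$ and put $W_t:=X_{t-m+1..t}$. A *learner* measurably maps each finite sequence of examples $(z,\xi)\in\mathcal X^m\times\{0,1\}$ to a function $h:\mathcal X^m\to[0,1]$. Let $h_i$ be its output on the first $i-1$ examples. The learner has *regret $R$ over $K$ rounds against* a measurable loss $\ell$ with values in $[0,\infty]$ if, for every sequence of examples,
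$$\sum_{i\le K}|h_i(z_i)-\xi_i|\le\sum_{i\le K}\ell(z_i,\xi_i)+R. \tag{2}$$

For each cell of a random grid, the next algorithm trains the learner to tell left from right. The examples are presented from the outside inwards.

---

**Algorithm 2** Listing by online learning

**input:** $\mathbf x,\lambda,m,K$, a learner

1. Set $b\leftarrow\lfloor\lambda n/(2K+2)\rfloor$. If $b=0$, return all indices.
2. Draw, independently and uniformly, $U\in[0,b)$, $\tau\in[0,K)$, and $a_j\in[1,b]$, $\xi_j\in\{0,1\}$ for $j=1,\dots,K$.
3. For each $g\equiv U\pmod b$ with $Kb+m\le g\le n-(K+1)b-m$:
   - Set $Z_j\leftarrow W_{g-jb+a_j}$ if $\xi_j=0$, and $Z_j\leftarrow W_{g+jb+a_j+m-1}$ if $\xi_j=1$.
   - Let $h$ be the learner's output on $(Z_\tau,\xi_\tau),\dots,(Z_1,\xi_1)$.
   - List $g+\hat t$, where $\hat t$ minimizes $C(t):=\sum_{i=1}^t(2h(W_{g+i})-1)$ over $0\le t<b+m$.

---

**Theorem 4.** *Let $m\le\lambda n/2$, let the learner satisfy (2), and let $\pi$ be a $\lambda$-spaced change point whose adjacent segments are independent of each other. Put*
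$$\varepsilon:=\tfrac12\mathbb E_\rho\,\ell(Y_{1..m},0)+\tfrac12\mathbb E_{\rho'}\,\ell(Y_{1..m},1).$$
*Algorithm 2 lists at most $8K/\lambda$ points. With probability at least $1-4(\varepsilon+R/K)$, one of them lies in $[\pi,\pi+m)$.*

For a binary class, consider the tests $\mathbb I\{\sum_{i\le m}f(x_i)>c\}$ and their complements, where $f\in\mathcal F$ and $c\in\{0,\dots,m-1\}$. Let $\varepsilon_m$ be the infimum, over these tests, of the average of the two error probabilities for $\rho$ against $\rho'$. If the laws are ergodic and differ on some $f\in\mathcal F$, then $\varepsilon_m\to0$.

**Corollary 2.** *Let $\mathcal F$ be a binary class of Littlestone dimension $d\ge1$, and let $\mathcal X$ be countable (this is used only to make the learner measurable). For $m$ and $\pi$ as in Theorem 4, a list of length $O\big(d\log(2dm/\alpha)/(\lambda\alpha^2)\big)$ meets $[\pi,\pi+m)$ with probability at least $1-4\varepsilon_m-\alpha$.*

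Theorem 3(b), applied to the class of all subsets of $d$ points, shows that linear growth in $d$ is necessary in general.

Independence cannot be dropped from Theorem 4. Let $\mathcal X$ be the unit ball of $\ell^2$ and $\mathcal F:=\{x\mapsto(1+\langle w,x\rangle)/2:\|w\|\le1\}$. Consider all samples, of any size $n\ge9$, made of two stationary ergodic segments of length at least $n/3$ with a $\delta$-separated change. Let $L_{\rm dep}(\delta)$ be the least $L$ for which some estimator has $\pi$ among its first $L$ entries with probability at least $1/2$ on every such sample. Define $L_{\rm ind}(\delta)$ in the same way for independent segments.

**Theorem 5.** *As $\delta\to0$,*
$$L_{\rm ind}(\delta)=\Theta(\delta^{-2}),\qquad \Omega\big(e^{1/(2\delta)}\big)\le L_{\rm dep}(\delta)\le\exp\big(O(\delta^{-4}\log^2(1/\delta))\big).$$

## 5 Proofs

*Lemmas 1 and 3 are versions of known facts: see [12, 8, 3] for the first and [19, 5, 23] for the second. We prove them in the form needed here.*

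### 5.1 Combinatorial lemmas

**Lemma 1.** *The following are equivalent: (a) $\mathrm{sfat}_\gamma<\infty$ for all $\gamma>0$; (b) $\mathrm{sfat}^*_\gamma<\infty$ for all $\gamma>0$; (c) for each $\gamma>0$, the lengths of $\gamma$-ladders are bounded.*

*Proof.* Suppose that (c) fails for $\gamma$. Binary search in a ladder of length $2^h$ gives a $\gamma$-tree of depth $h$, so (b) fails. Let $f_a$ separate the first $a$ points of a ladder from the rest. In long ladders there are arbitrarily many indices $a_1<\dots<a_N$ for which the separations have the same orientation and thresholds within $\gamma/2$ of each other. Evaluation at $y_{a_{i+1}}$ then separates $f_{a_1},\dots,f_{a_i}$ from $f_{a_{i+1}},\dots,f_{a_N}$ by $\gamma/2$. Binary search shows that (a) fails.

For the converse we use a fact about trees. Colour the inner nodes of a complete binary tree of depth $1+\sum_c(h_c-1)$, where $c$ ranges over the colours and $h_c\ge1$. Then for some $c$ there is an embedded complete subtree of depth $h_c$ whose inner nodes have colour $c$. This follows by induction: decrease $h_c$ by one for the colour of the root, and apply the statement to both children.

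Take a very deep $\gamma$-tree and one of its leaves $y_1$. Partition $[0,1]$ into finitely many intervals of length at most $\gamma/4$, and colour each node $f$ by the interval containing $f(y_1)$. Pass to a deep monochromatic subtree, with interval $C$ and root $f_1$. Below one of the two children of this root, all values of $f_1$ are at distance at least $\gamma/4$ from $C$. Repeat the construction below that child, within the monochromatic subtree. This yields arbitrarily many pairs $(f_a,y_a)$ with
$$|f_a(y_b)-f_b(y_a)|\ge\gamma/4\qquad(a<b).$$
The conclusion is symmetric in points and functions, so it also follows from $\mathrm{sfat}_\gamma=\infty$.

Now partition $[0,1]$ into finitely many intervals of length at most $\gamma/16$. Colour each pair $a<b$ by the intervals containing $f_a(y_b)$ and $f_b(y_a)$. Ramsey's theorem gives a large homogeneous set, whose two intervals are at distance at least $\gamma/8$. Its points of odd rank form a $\gamma/8$-ladder, witnessed by its functions of even rank. ∎

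**Lemma 2.** *Let $P\subset\mathbb Z$ be finite. Suppose that for each $t\in P$ the numbers $\lfloor\log_2|t-t'|\rfloor$, $t'\in P\setminus\{t\}$, take at most $j$ values. Then $|P|\le4^j$.*

*Proof.* The case $j=0$ is clear. Let $j\ge1$ and let $P$ have diameter $w>0$. Divide $P$ into four pieces of diameter at most $w/4$. Each $t\in P$ is at distance at least $w/2$ from some point of $P$. The corresponding value does not occur within the piece of $t$. So each piece satisfies the hypothesis with $j-1$, and induction applies. ∎

**Lemma 3.** *Let $q\ge2$ and $T\ge1$ be integers, and let $\mathrm{sfat}^*_{1/q}\le D$. There is a family of at most $(qT+1)^D$ experts with the following properties. In round $i$, each expert predicts a number $e_i\in[0,1]$ determined by $f_1,\dots,f_i$. For all $f_1,\dots,f_T\in\mathcal F$ and $x\in\mathcal X$, some expert has $|e_i-f_i(x)|\le1/q$ for all $i\le T$.*

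*Proof.* Divide $[0,1]$ into $q$ consecutive cells of length $1/q$. The *rank* of $V\subseteq\mathcal X$ is the largest depth of a $1/q$-tree with leaves in $V$; the empty set has rank $-1$. Given $V\ne\varnothing$ and $f$, let $V_c$ consist of the points of $V$ that $f$ maps into cell $c$. Call $c$ *full* if $V_c$ has the rank of $V$. Two nonadjacent cells cannot both be full, since joining their trees under the root $f$ would give a deeper tree. So there is a number $\phi(V,f)\in[0,1]$ within $1/q$ of all points of all full cells. Put $\phi(\varnothing,f):=0$.

An expert is specified by at most $D$ marked rounds and a cell for each. It starts with $V=\mathcal X$. In an unmarked round it predicts $\phi(V,f_i)$. In a marked round with cell $c$ it predicts the midpoint of $c$ and replaces $V$ by $V_c$.

Given $x$, mark the rounds in which the cell of $f_i(x)$ is not full, and use that cell. The point $x$ stays in $V$, and the rank falls in each marked round. Hence at most $D$ rounds are marked. ∎

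### 5.2 Proof of Theorem 2

Put $k:=\lceil\log_2(64/\delta)\rceil$ and $q:=\lceil8/\delta\rceil$, so that $1/q\ge\delta/9$. Let $T$ be the least positive integer with
$$T\ge2^{13}\delta^{-2}D\ln(qT+1). \tag{3}$$
Then $T=O(D\delta^{-2}\log(2D/\delta))$.

Consider a fixed sequence $y_1,\dots,y_{2^H}$ and the dyadic subintervals of $(0,2^H]$. Call such an interval $Q$ *split* if $|Q|\ge8$ and $Q$ contains two adjacent windows of length $|Q|/8$ with contrast at least $\delta$.

**Lemma 4.** *Let $p$ be uniform in $(0,2^H]$, and let $G$ be the number of split intervals containing $p$. Then $\mathbb P(G\ge kTj)\le2^{-j}$ for all integers $j\ge1$.*

*Proof.* For each split $Q$, choose $f_Q\in\mathcal F$ whose averages on the two windows differ by at least $3\delta/4$. If $|Q|>2^k$, move both windows to the left by less than $|Q|2^{-k}$, so that they become unions of descendants of $Q$ of generation $k$. They remain inside $Q$, and each average changes by at most $8\cdot2^{-k}\le\delta/8$. The averages therefore still differ by at least $\delta/2$.

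Let $\sigma_Q$ equal $+1$ on the window with the larger average, $-1$ on the other window, and $0$ elsewhere. For $p$ uniform in $Q$,
$$\mathbb E\,\sigma_Q(p)=0,\qquad \mathbb E|\sigma_Q(p)|=\tfrac14,\qquad \mathbb E\,\sigma_Q(p)f_Q(y_p)\ge\delta/16. \tag{4}$$

Descend the chain of dyadic intervals containing $p$. On meeting a split interval, select it and resume the search $k$ generations lower, stopping if that generation does not exist. This selects intervals $Q_1\supset\dots\supset Q_{G'}$, where $G'\ge G/k$.

For $i\le G'$ put $f_i:=f_{Q_i}$ and $\sigma_i:=\sigma_{Q_i}(p)$. For $i>G'$ put $Q_i:=\varnothing$ and $\sigma_i:=0$, and let $f_i$ be a fixed member of $\mathcal F$. Let $\mathcal G_i$ be generated by $Q_1,\sigma_1,\dots,\sigma_{i-1},Q_i$. A nonempty $Q_i$ determines all the earlier items. Moreover, for a dyadic interval $Q$, the event $\{Q_i=Q\}$ is either empty or equal to $\{p\in Q\}$. So on $\{i\le G'\}$ the point $p$ is uniform in $Q_i$ given $\mathcal G_i$, and (4) holds conditionally.

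Lemma 3, applied with $x=y_p$, gives
$$\sum_{i\le T}\sigma_if_i(y_p)-\frac1q\sum_{i\le T}|\sigma_i|\le\max_e\sum_{i\le T}\sigma_ie_i .$$
By (4), the left side has expectation at least $(\delta/32)\,\mathbb E\min\{G',T\}$.

For each expert, $e_i$ is $\mathcal G_i$-measurable. The terms $\sigma_ie_i$ are thus martingale differences bounded by one, and $\mathbb E\exp(\theta\sum_i\sigma_ie_i)\le e^{\theta^2T/2}$ for all $\theta$. Summing over the experts, using Jensen's inequality and optimizing over $\theta$, we find that the right side has expectation at most $\sqrt{2TD\ln(qT+1)}$. By (3),
$$\mathbb P(G'\ge T)\le\frac{32}{\delta}\sqrt{\frac{2D\ln(qT+1)}T}\le\frac12 .$$

This bound holds for every sequence of dyadic length. After any $jT$ selections, the search either stops or restarts in a dyadic interval in which $p$ is conditionally uniform. Iterating, as in the John–Nirenberg inequality, gives $\mathbb P(G'\ge jT)\le2^{-j}$. ∎

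**Lemma 5.** *Let $Y$ be stationary. Let $N$ be the number of $s\in\mathcal S$ for which $Y_{1..3s}$ contains two adjacent windows of length $s$ with contrast at least $\delta$. Then $\mathbb P(N\ge4kTj)\le2^{1-j}$ for all integers $j\ge1$.*

*Proof.* Let $p$ be uniform in $(0,8s_*]$ and independent of $Y$. By stationarity, $\tilde Y_t:=Y_{p-1+t}$ has the law of $Y$ and is independent of $p$. We compute $N$ from $\tilde Y$, and $G$ from $Y_{1..8s_*}$.

Call a scale $s$ *captured* if the dyadic interval of length $8s$ containing $p$ also contains $[p,p+3s)$. This event depends only on $p$ and has probability at least $5/8$. Given $\tilde Y$, the expected number of uncaptured scales among the $N$ counted ones is at most $3N/8$. By Markov's inequality, at least $N/4$ of them are captured with conditional probability at least $1/2$.

Each captured counted scale gives a different split interval containing $p$. Hence
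$$\tfrac12\,\mathbb P(N\ge4kTj)\le\mathbb P(G\ge kTj)\le2^{-j},$$
by Lemma 4 applied conditionally on $Y$. ∎

*Proof of Theorem 2.* We first bound $|P_j|$. Divide $[3s_*,n-3s_*]$ into at most $n/(2s_*)<3/\lambda$ blocks of at most $2s_*$ consecutive integers. Let $t\ne t'$ be points of $P_j$ in one block, and put $s:=2^{\lfloor\log_2|t-t'|\rfloor}\in\mathcal S$.

The point that was added later has the larger or equal resolution, so $|t-t'|\ge\max\{r(t),r(t')\}$. Since $r(t')$ is a power of two, $s\ge r(t')$. Therefore $\Delta(t',s)\ge\delta$, and $s$ is rough at $t$. As $J(t)\le j$, Lemma 2 applies within each block. It gives $|P_j|\le3\cdot4^j/\lambda$, and so
$$|P_0|+\dots+|P_j|\le4^{j+1}/\lambda. \tag{5}$$

If $r(\pi)<\infty$, then $\pi$ is examined in round $J(\pi)$. Either it is added, or that round has already added a point at distance less than $r(\pi)$ from it. By (5), a point at distance less than $r(\pi)$ is among the first $4^{J(\pi)+1}/\lambda$ entries.

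It remains to bound $J(\pi)$. Since $3s_*\le\lambda n$, every rough scale at $\pi$ is witnessed within one of the two adjacent segments. Apply Lemma 5 to the right segment and to the time reversal of the left one, with $j=\lceil\log_2(4/\alpha)\rceil$. A union bound, which requires nothing of the joint law, gives $J(\pi)+1\le8kTj$ with probability at least $1-2^{2-j}\ge1-\alpha$. Finally $4^{8kTj}\le(8/\alpha)^{16kT}$, so we may take $\beta=16kT$. ∎

*Proof of Corollary 1.* On each side of $\pi$, form consecutive blocks of length $s$, going outwards. The absolute deviations of their $f$-averages from the mean form a stationary sequence with expectation $e_\rho(s)$, respectively $e_{\rho'}(s)$. By the maximal ergodic inequality, all running averages of both sequences are at most $\eta$, except with probability at most $(e_\rho(s)+e_{\rho'}(s))/\eta$. In that case $\Delta(\pi,s')\ge\delta$ for every scale $s'\ge s$, so $r(\pi)\le s$. Now apply (1). ∎

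**Remark 2** (changes in the dependence). For a class on $\mathcal X^m$, run Algorithm 1 on the tuples $W_t$, assuming that the adjacent segments have length at least $\lambda n+m$. Only $m-1$ tuples straddle $\pi$. Replacing them by tuples from a stationary extension of the right segment alters each contrast by at most $m/s$. So for $s\ge2m/\delta$, roughness at level $\delta$ implies roughness of the stationary sequence at level $\delta/2$. There are at most $\log_2(4m/\delta)$ smaller scales. Theorem 2 therefore holds with $\beta$ computed at $\delta/2$ and with $L$ multiplied by $(4m/\delta)^2$.

### 5.3 Proofs of Theorems 3 and 1

Let $\Pi$ be the set of integers in $[n/3,2n/3]$. For $n\ge9$ we have $|\Pi|\ge n/4$.

*Proof of Theorem 3(a).* Present any $n$ points of a ladder to the estimator in their ladder order. At most $L(2w+1)$ positions are within $w$ of its first $L$ entries. So some $t\in\Pi$ is that close with probability at most $4L(2w+1)/n$. Colour the $n$-element set by such a $t$.

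Let $M\ge\max\{2,2n/\eta\}$. By Ramsey's theorem, a long enough ladder contains $2M$ points all of whose $n$-element subsets have the same colour. Take this colour as $\pi$.

Let $\rho$ be the following chain on the first $M$ of these points. It starts uniformly. At each step it moves to the next point in cyclic order, except that with probability $1/M$ it restarts uniformly. Define $\rho'$ likewise on the last $M$ points. With independent segments, this is a simple instance with a $\gamma$-separated change.

A restart or a passage from the last state to the first occurs with probability at most $2n/M\le\eta$. Otherwise the sample is an $n$-element set of colour $\pi$, presented in ladder order. ∎

*Proof of Theorem 3(b).* Order the $v$ points uniformly at random and arrange each half in a cycle. Each segment starts uniformly in its own cycle. At each step it advances with probability $\theta:=v/(16n)$ and otherwise stays. The segments are independent given the ordering, and $\pi$ is uniform in $\Pi$.

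The set $E:=\{t:X_t\ne X_{t+1}\}$ contains $\pi$, and contains every other $t<n$ independently with probability $\theta$. Hence, given $E$, the point $\pi$ is uniform in $E\cap\Pi$. If $|E|<v/2$, then given $(E,\pi)$ the successive symbols form a uniformly random injective sequence. They carry no further information about $\pi$.

The probability of listing $\pi$ is therefore at most
$$\mathbb P(|E|\ge v/2)+L\,\mathbb E\frac1{|E\cap\Pi|}\le\frac{n\theta}{v/2-1}+\frac L{|\Pi|\theta}\le\frac14+\frac{64L}v .$$
Here we used Markov's inequality and $\mathbb E[1/(1+\mathrm{Bin}(N-1,\theta))]\le1/(N\theta)$. The same bound holds for some fixed ordering and some fixed $\pi$. ∎

*Proof of Theorem 1.* Statement 3 implies statement 1 by Lemma 1 and Theorem 2. Statement 1 implies statement 2 on taking $\lambda=1/3$, $\delta=\min\{\gamma,1\}$ and $\alpha=1/2$. If statement 3 fails, Lemma 1 gives arbitrarily long $\gamma$-ladders for some $\gamma$. Theorem 3(a) with $w=0$ and $\eta=1/4$ then forces $L_n\ge n/16$, so statement 2 fails. ∎

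### 5.4 Proof of Theorem 4

If $b=0$, then $n<4K/\lambda$ and all indices are listed. Otherwise $b\ge\lambda n/(4K+4)$, and at most $n/b\le8K/\lambda$ points are listed.

Let $g$ be the grid point with $v:=\pi-g\in[0,b)$. Then $v$ is uniform. Since $(K+1)b+m\le\lambda n$, this $g$ is processed, and all observations used for it lie in the two adjacent segments. On these segments write $X_{g+t}=Y_t$ for $t\le v$ and $X_{g+t}=Y'_t$ for $t>v$. By stationarity and independence, we may take $(Y,Y')$ to have law $\rho\otimes\rho'$ and to be independent of $v$.

The examples are
$$Z_j=Y_{-jb+a_j-m+1\,..\,-jb+a_j}\ \text{ if }\xi_j=0,\qquad Z_j=Y'_{jb+a_j\,..\,jb+a_j+m-1}\ \text{ if }\xi_j=1 .$$
These expressions do not involve $v$, so $v$ is independent of $(Y,Y',h)$. Define $Z_0$ by the same formula with fresh $a_0,\xi_0$.

Because $Y$ and $Y'$ are independent, they can be shifted in opposite directions without changing their joint law. Hence $(Z_j,\xi_j)$ is stationary in $j$. Given $\tau$, the expected loss of $h$ on $(Z_0,\xi_0)$ thus equals the expected loss in round $\tau+1$ of a single run on $(Z_{K-1},\xi_{K-1}),\dots,(Z_0,\xi_0)$. Averaging over $\tau$, as in the usual online-to-batch conversion, we obtain from (2)
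$$\mathbb E|h(Z_0)-\xi_0|\le\varepsilon+R/K. \tag{6}$$

For $1\le i\le b$ put $u_i:=h(Y_{i-m+1..i})$ and $u'_i:=1-h(Y'_{i..i+m-1})$. There are two ways to fail.

- If $\hat t<v$, then $C(v)\ge C(\hat t)$. So $u$ has average at least $1/2$ on an interval ending at $v$.
- If $\hat t\ge v+m$, then $C(\hat t)\le C(v+m-1)$. So $u'$ has average at least $1/2$ on an interval starting at $v+1$.

At most $2\sum_iu_i$ values of $v$ admit an interval of the first kind. This is Riesz's rising sun argument: take the largest such value and its interval, then the largest value not yet covered, and so on. The chosen intervals are disjoint, cover all such values, and have total length at most $2\sum_iu_i$. Symmetrically, at most $2\sum_iu'_i$ values admit an interval of the second kind.

Since $v$ is uniform and independent of $(u,u')$,
$$\mathbb P\big(\hat t\notin[v,v+m)\big)\le\frac2b\,\mathbb E\sum_{i\le b}(u_i+u'_i)=4\,\mathbb E|h(Z_0)-\xi_0| .$$
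Together with (6), this proves the theorem. ∎

*Proof of Corollary 2.* Apply Lemma 3 with points and functions exchanged, $q=3$ and $T=Km$, and round the predictions. For each $f\in\mathcal F$, one of at most $(3Km+1)^d$ experts reproduces $f$ on all coordinates of $K$ successive windows. Combining each expert with a value of $c$ and an orientation gives $N\le2m(3Km+1)^d$ experts for the tests. Exponential weighting has regret $R=\sqrt{(K/2)\ln N}$ against them [7, Theorem 2.2]. So (2) holds for the error indicator of every test. Some $K=O(\alpha^{-2}d\log(2dm/\alpha))$ gives $4R/K\le\alpha$, and Theorem 4 applies. ∎

### 5.5 Proof of Theorem 5

*Independent segments.* For some $\|w\|\le1$ and $|c|\le1$, we have $\langle w,x\rangle\le c-\delta$ before the change and $\langle w,x\rangle\ge c+\delta$ after it. On such examples the perceptron, run on the vectors $(x,1)$, makes at most $4/\delta^2$ mistakes [7, Chapter 12]. Let $\ell$ be zero on such examples and infinite otherwise. Theorem 4 with $m=1$ and $K=\lceil32/\delta^2\rceil$ gives $L_{\rm ind}=O(\delta^{-2})$. Every bipartition of $v$ orthonormal vectors is separated by $1/\sqrt v$, so Theorem 3(b) gives the matching lower bound.

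*Upper bound for dependent segments.* Follow a uniformly random path, with signs $\epsilon_i$, through a $\gamma$-tree of depth $h$ to a leaf $x$. Then $\epsilon_i(\langle w_i,x\rangle-c_i)\ge\gamma$, where $w_i$ and $c_i$ are determined by the $i$-th node. Summing and taking expectations gives $\gamma h\le\mathbb E\|\sum_i\epsilon_iw_i\|\le\sqrt h$. So $\mathrm{sfat}^*_\gamma\le\gamma^{-2}$, and Theorem 2 applies.

*Lower bound for dependent segments.* We use a shift-invariant form of the known embedding of thresholds with inverse logarithmic margin [10]. Let $n:=\lfloor e^{1/(2\delta)-1}/8\rfloor$, which is at least $9$ for small $\delta$. Let $M:=8n$, and let $\omega$ be the $M$-th root of unity with the smallest positive argument.

Let $\psi(t)$ equal $-1$ for $1\le t\le4n$ and $+1$ for $4n<t\le8n$, and expand $\psi(t)=\sum_{j=0}^{M-1}c_j\omega^{jt}$. Then $c_0=0$, and summing geometric series gives $|c_j|\le1/\min\{j,M-j\}$. Hence $A:=\sum_j|c_j|\le2(1+\ln M)\le1/\delta$. In $\mathbb C^M=\mathbb R^{2M}$ define the unit vectors
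$$y_t:=\Big(\sqrt{|c_j|/A}\;\omega^{jt}\Big)_j,\qquad w:=\Big(\bar c_j/\sqrt{A|c_j|}\Big)_j,$$
with zero coordinates where $c_j=0$. In the real inner product, $\langle w,y_t\rangle=\psi(t)/A$, and $\langle y_t,y_{t'}\rangle$ depends only on $t-t'$.

Let $O$ be a uniformly random orthogonal map fixing $w$. Let $\rho$ concatenate independent copies of the block $(Oy_1,\dots,Oy_{4n})$, with a uniform phase. Define $\rho'$ likewise from $y_{4n+1},\dots,y_{8n}$. Both laws are stationary and ergodic, and a change between them is $\delta$-separated.

Fix $\pi\in\Pi$. With probability at least $3/4$, a stretch of $\rho$ of length $\pi$ lies within one block. It then has the law of $(Oy_{4n-\pi+1},\dots,Oy_{4n})$. Indeed, two tuples with the same Gram matrix and the same inner products with $w$ differ by an orthogonal map fixing $w$. Similarly, with probability at least $3/4$, a stretch of $\rho'$ of length $n-\pi$ lies within one block and has the law of $(Oy_{4n+1},\dots,Oy_{5n-\pi})$.

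We can therefore couple the two segments, preserving their laws, as follows. With probability $3/4$ the sample is $(Oy_{4n-\pi+1},\dots,Oy_{5n-\pi})$, with a single $O$. Otherwise each segment is drawn from the remaining part of its law.

Finally, take $\pi$ uniform in $\Pi$, and apply an independent uniform orthogonal map $V$ of $\mathbb R^{2M}$ to the whole instance. On the event of probability $3/4$, the sample now has the law of $(Vy_1,\dots,Vy_n)$ whatever $\pi$ is. So any estimator lists $\pi$ among $L$ entries with probability at most $1/4+4L/n$. The same bound holds for some fixed $V$ and $\pi$. It follows that $L_{\rm dep}(\delta)\ge n/16$. ∎

## 6 Examples

**Kolmogorov–Smirnov distance.** For indicators of half-lines, every increasing sequence is a $1$-ladder. This class has VC dimension one and obeys the uniform ergodic theorem of [1], but it is not locatable. Neither are half-spaces or boxes in $\mathbb R^d$.

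**Kernel distances.** The unit ball of a separable reproducing kernel Hilbert space with a measurable kernel bounded by one gives a restriction of the class in Theorem 5. It is locatable, with a length that does not depend on the kernel or on the dimension of the data.

**Totally bounded classes.** The functions at the leaves of a tree defining $\mathrm{sfat}_\gamma$ are $\gamma$ apart in the uniform norm. So every class that is totally bounded in this norm is locatable. This covers the Wasserstein-1 distance on a compact metric space. By Remark 2, it also covers the frequencies of words of bounded length over a finite alphabet, on which the truncated distributional distance of [16] is based.

**Means in a Banach space.** Let $\mathcal X$ be the unit ball of a separable Banach space, and let $\mathcal F$ consist of the functions $(1+w)/2$ with $w$ in the dual unit ball. James [14] proved that the space fails to be superreflexive if and only if, for some $\gamma>0$, its unit ball contains arbitrarily long sequences in which the convex hulls of each initial part and of its complement are at distance at least $\gamma$. By the Hahn–Banach theorem, these sequences are exactly the $\gamma/2$-ladders. Hence changes in the mean of bounded observations are locatable if and only if the space is superreflexive. This holds for $L^p[0,1]$ with $1<p<\infty$, and fails for $L^1[0,1]$ and $C[0,1]$.

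## 7 Outlook

Theorem 1 identifies the classes that admit bounded lists, but the best length remains open. The bound in Theorem 2 is far too large for practical use. Theorem 5 shows that exponential growth is unavoidable when segments may be dependent, although the two exponents do not match.

For independent segments and a given binary class, our lower bound is linear in the VC dimension, while our upper bound is nearly linear in the Littlestone dimension. The Ramsey argument shows that the latter must enter, but yields only very slow growth. A similar gap appears in private learning [2], and it would be interesting to know whether the two problems are quantitatively related.

## References

[1] T. M. Adams and A. B. Nobel. Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Annals of Probability*, 38, 2010.

[2] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.

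[3] A. Anderson and M. Benedikt. From learnable objects to learnable random objects. arXiv:2504.00847, 2025.

[4] J. Avigad and J. Rute. Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. *Ergodic Theory and Dynamical Systems*, 35, 2015.

[5] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[6] S. Ben Hariz, J. J. Wylie, and Q. Zhang. Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Annals of Statistics*, 35, 2007.

[7] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[8] C. Daskalakis and N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. In *STOC*, 2022.

[9] A. P. Dawid and A. Tewari. On learnability under general stochastic processes. arXiv:2005.07605, 2020.

[10] J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 51, 2003.

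[11] D. Garreau and S. Arlot. Consistent change-point detection with kernels. *Electronic Journal of Statistics*, 12, 2018.

[12] W. Hodges. Encoding orders and trees in binary relations. *Mathematika*, 28, 1981.

[13] R. Hore and A. Ramdas. Conformal changepoint localization. arXiv:2602.06267, 2026.

[14] R. C. James. Some self-dual properties of normed linear spaces. In *Symposium on Infinite Dimensional Topology*, Annals of Mathematics Studies 69, 1972.

[15] R. L. Jones, R. Kaufman, J. M. Rosenblatt, and M. Wierdl. Oscillation in ergodic theory. *Ergodic Theory and Dynamical Systems*, 18, 1998.

[16] A. Khaleghi and D. Ryabko. Locating changes in highly dependent data with unknown number of change points. In *NIPS*, 2012.

[17] A. Khaleghi and D. Ryabko. Asymptotically consistent estimation of the number of change points in highly dependent time series. In *ICML*, 2014.

[18] A. Khaleghi and D. Ryabko. Nonparametric multiple change point estimation in highly dependent time series. *Theoretical Computer Science*, 620, 2016.

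[19] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[20] O. H. Madrid Padilla, Y. Yu, D. Wang, and A. Rinaldo. Optimal nonparametric change point detection and localization. arXiv:1905.10019, 2019.

[21] A. Markovich and N. Puchkin. Score-based change point detection via tracking the best of infinitely many experts. arXiv:2408.14073, 2024.

[22] M. Qiao and G. Valiant. A theory of selective prediction. In *COLT*, 2019.

[23] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16, 2015.

[24] D. Ryabko. Discrimination between B-processes is impossible. *Journal of Theoretical Probability*, 23, 2010.

[25] D. Ryabko. *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series*. Springer, 2019.

[26] D. Ryabko and B. Ryabko. Nonparametric statistical inference for ergodic processes. *IEEE Transactions on Information Theory*, 56, 2010.
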